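# The convergence rate of alternating projections for high numerical aperture defocus stacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thao, Soloviev, Luke and Verhaegen proved local linear convergence of alternating projections for noisy high numerical aperture phase retrieval under hypotheses, notably metric subregularity, that they could not verify. We remove these hypotheses for defocus stacks with small noise. Four equally spaced images suffice for every pupil with nonvanishing amplitude, and the limit is the globally best approximation to the data. We then estimate the modulus of subregularity. For a pupil of radius $R$ pixels behind one random phase plate, a stack of $\lceil\tau R\rceil$ planes has, with high probability, a modulus between $c_\alpha\tau^{2+\alpha}$ and $C\tau^2$, for any $\alpha>0$. Thus a rate independent of the resolution is obtained exactly when the depth of the stack is at least proportional to $R$. A random selection of $O(\log R)$ planes retains such a rate.

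## 1. Introduction

Recovering a pupil function from defocused images is a basic problem of wavefront sensing. It has been treated by alternating projections (AP) since the work of Gerchberg and Saxton [1] and Misell [2]. At high numerical aperture (NA), each image is an incoherent sum of six polarization components. Thao, Soloviev, Luke and Verhaegen [3] computed the projectors for this model and analyzed the AP operator $T$ within the framework of [4]. Their main result [3, Theorem 6.8] assumes a fixed point, an invariant neighborhood on which $T$ is almost averaged with violation $\varepsilon$, and metric subregularity of $\mathrm{Id}-T$ with modulus $\kappa>\sqrt{2\varepsilon}$. It gives the rate $\sqrt{1+\varepsilon-\kappa^2/2}$. The authors describe these assumptions as unverifiable even at low NA.

Other results concern weaker rates or different measurements. Noll and Rondepierre [5] and Noll [6] prove convergence at an unspecified power rate without transversality. Closest to our work, Chen, Fannjiang and Liu [7] express the local rate for exact scalar data through a spectral gap. They show that the gap is almost surely positive for randomly coded diffraction patterns, but do not bound it uniformly in the dimension. Waldspurger [8] obtains a dimension-free rate for Gaussian measurements. With polylogarithmically many independent masks, Huang and Wang [9] prove convergence of the Gauss–Newton method under noise; see also [10] for stability with coded diffraction patterns. The masks of a defocus stack are deterministic and strongly correlated, and the survey [11] notes the lack of theory for this class of measurements.

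We prove that the gap $\gamma$ is positive for every nonvanishing pupil and every admissible stack of at least four planes with no dark pixel. For small noise this yields the fixed point, the invariant neighborhood and metric subregularity. The resulting rate is $1-\kappa$, where the modulus $\kappa$ is arbitrarily close to $\gamma$ (Theorem 5.2). Our main quantitative result concerns a pupil with random phases or, equivalently, a pupil with arbitrary phase behind one fixed diffuser. For a stack of $\lceil\tau R\rceil$ planes it states that
$$c_\alpha\tau^{2+\alpha}\le\gamma\le C\tau^2$$
with high probability (Theorem 5.3). To our knowledge, neither a resolution-independent rate nor its dependence on the depth was known for defocus stacks.

Section 2 formulates the problem. Section 3 proves that the gap is positive, and section 4 estimates its size. The convergence theorems are in section 5.

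### 1.1. Mathematical notation

We write $|\cdot|$ for the Euclidean norm on $\mathbb R^2$ and $\mathbb C^6$, and $\operatorname{Av}$ for the average over all pixels of all images. Pupil functions carry the Euclidean norm, image fields the norm $\|v\|^2=\operatorname{Av}|v|^2$, and operators the operator norm. The Frobenius norm is $\|\cdot\|_F$. Inner products are antilinear in the first argument, and complex spaces are also regarded as real spaces with inner product $\Re\langle\cdot,\cdot\rangle$. With $\mathbb T$ the unit circle, the distance modulo a global phase (piston) is
$$d_{\mathbb T}(y,y')=\min_{\zeta\in\mathbb T}\|y-\zeta y'\|.$$
As in [3], $\mathrm{Id}-T$ is *metrically subregular with modulus $\kappa$* on a set if $\|y-Ty\|\ge\kappa\operatorname{dist}(y,\operatorname{Fix}T)$ there.

### 1.2. Vectorial point-spread-functions

Throughout, $0<\mathrm{NA}\le0.98$ and $R\ge1$. The aperture is $\mathcal P=\{p\in\mathbb Z^2:|p|\le R\}$, and $N=\#\mathcal P$. The unit wave vector at $p$ is $(k_X,k_Y,\omega_p)$, where
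$$(k_X,k_Y)=\mathrm{NA}\,p/R,\qquad \omega_p=\sqrt{1-\mathrm{NA}^2|p|^2/R^2}.$$
The six polarization factors of [3, section 1.2] form, after normalization, the unit vector
$$E_p=\frac1{\sqrt2}\Big(1-\frac{k_X^2}{1+\omega_p},\ \frac{-k_Xk_Y}{1+\omega_p},\ -k_X,\ \frac{-k_Xk_Y}{1+\omega_p},\ 1-\frac{k_Y^2}{1+\omega_p},\ -k_Y\Big).$$

**Fact 1.1 (polarization kernel).** *The numbers $K_{pq}=E_p\cdot E_q$ lie in $[1/80,1]$.*

**Proof.** Put $w_p=(k_X+ik_Y)/(1+\omega_p)$. Expanding the scalar product gives
$$K_{pq}=\tfrac14(1+\omega_p)(1+\omega_q)\,\Re\big[(1+w_p\bar w_q)^2\big].$$
For every $\zeta\in\mathbb C$ we have $\Re[(1+\zeta)^2]\ge\frac12-|\zeta|^2$. Since $|w_p|^2=(1-\omega_p)/(1+\omega_p)<0.67$, the real part above is at least $1/20$. ∎

## 2. Problem formulation

### 2.1. Defocus stacks

We observe $m$ images of size $n\times n$, with the Nyquist condition $n>4R$. The phase diversities are $t_d\omega$, where $t_d=t_0+d\Delta$ for $d=1,\dots,m$. For $x\in(\mathbb Z/n\mathbb Z)^2$ and $y\in\mathbb C^{\mathcal P}$, define
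$$\chi_p(x,d)=e^{i(t_d\omega_p-2\pi x\cdot p/n)},\qquad Uy=\sum_{p\in\mathcal P}y_p\chi_pE_p .$$
The map $U$ is an isometry, also when the average is taken over a single plane, and $\max|Uy|\le\sqrt N\|y\|$. Distinct points of $\mathcal P+\mathcal P=\mathcal P-\mathcal P$ are distinct modulo $n$.

Let $z$ be the true pupil function, with $\|z\|=1$, and let $u=Uz$. The exact images are $|u|^2$ and the measured ones are $b^2$, where $b\ge0$. Put
$$\nu=\big\|b-|u|\big\|,\qquad\beta=\min|u|\le1 .$$

The spacing $\Delta>0$ is *admissible* if distinct numbers of the form $\omega_p-\omega_q$ remain distinct modulo $2\pi/\Delta$. Every $\Delta\le\pi$ is admissible, and the other spacings are admissible apart from a locally finite set.

**Fact 2.1 (no dark pixels).** *If $z_0\ne0$, then $\beta>0$ for all $t_0$ outside a locally finite set.*

**Proof.** For fixed $x$, the field is an exponential sum in the defocus $t$. Its coefficient at frequency $1$ is $z_0E_0\neq0$, so its zeros are locally finite. ∎

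### 2.2. Feasibility model

We extend the polarization factors by zero outside $\mathcal P$. Up to a unitary map and a scale factor, the two-set model of [3], with the projectors computed there, is
$$A=\operatorname{range}U,\qquad B=\{v:|v|=b\}.$$
In the coordinates $y\mapsto Uy$ of $A$, the operator $P_AP_B$ is
$$Ty=U^*\Big(b\,\frac{Uy}{|Uy|}\Big)$$
whenever $Uy$ vanishes nowhere.

**Definition 2.2 (spectral gap).** For $\beta>0$ and $h\in\mathbb C^{\mathcal P}$, let
$$\theta_h=\Re\langle u,Uh\rangle_{\mathbb C^6},\qquad Q(h)=\operatorname{Av}\frac{\theta_h^2}{|u|^2},$$
$$\gamma=\min\{Q(h):\|h\|=1,\ \Re\langle iz,h\rangle=0\}.$$

This is the vectorial analogue of the gap in [7]. Note that $0\le Q(h)\le\|h\|^2$ and $\theta_{iz}=0$.

## 3. Geometry of defocus stacks

We read the autocorrelations of the pupil from their extreme lags inwards, as in classical recursive reconstruction [12]. The additional difficulty is that defocus does not distinguish points of equal radius.

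**Lemma 3.1 (rigidity of the disc).** *Let $\Delta$ be admissible, and let $a,a'$ be maps from $\mathcal P$ to any set. Let $X_{pq}\in\mathbb C$ be nonzero exactly when $a_p\ne a'_q$. If*
$$\sum_{p+q=s}X_{pq}e^{it_d(\omega_p-\omega_q)}=0\qquad(s\in\mathbb Z^2,\ d=1,2,3,4),\tag{1}$$
*then $a$ and $a'$ are equal to the same constant.*

**Proof.** Call $(p,q)$ *active* if $X_{pq}\ne0$, and call $\omega_p-\omega_q$ its frequency. The Vandermonde determinant gives the following rule.

$(*)$ If at most four active pairs have sum $s$, then each of them shares its frequency with another.

Let $\Gamma$ be the set of points of $\mathcal P$ of maximal modulus. For $v\in\Gamma$, the only pair with sum $2v$ is $(v,v)$, so $a_v=a'_v$. Say that $p$ *agrees* with $v$ if $a_p=a'_p=a_v$.

*Step 1.* Suppose that some point disagrees with $v\in\Gamma$. Order $\mathbb Z^2$ lexicographically by $(p\cdot v,p\cdot v^\perp)$. Then $v$ is the largest point of $\mathcal P$. Let $p_*$ be the largest point that disagrees with $v$. Every active pair contains such a point, so only $(p_*,v)$ and $(v,p_*)$ can be active with sum $p_*+v$. At least one of them is active. By $(*)$, their frequencies $\pm(\omega_{p_*}-\omega_v)$ coincide, and hence $p_*\in\Gamma$. It therefore suffices to prove that $a$ is constant on $\Gamma$.

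*Step 2.* Otherwise, choose $v,v'\in\Gamma$ with $a_v\ne a_{v'}$ and $v\cdot v'$ maximal. Since $\Gamma$ is invariant under quarter turns, $v\cdot v'\ge0$. By step 1, each $p\in\mathcal P$ with $p\cdot v>v\cdot v'$ agrees with $v$, and each with $p\cdot v'>v\cdot v'$ agrees with $v'$. Both inequalities hold on the convex hull of the short arc from $v$ to $v'$, except at $v$ and $v'$. Thus $v,v'$ are the only points of $\mathcal P$ on or beyond the line through them. In particular, $\ell=v'-v$ is a primitive lattice vector.

*Step 3.* The next parallel lattice line towards the origin is at distance $1/|\ell|$. Choose a lattice point $q$ on it with $|q\cdot\ell|\le|\ell|^2/2$. Then $|q|<|v|$. If $|q\cdot\ell|=|\ell|^2/2$, then $q-v$ or $q-v'$ has length $1/|\ell|$, which forces $|\ell|=1$. This is impossible because $|\ell|^2=-2v\cdot\ell$ is even. Hence $|q\pm\ell|>|q|$.

Every pair with sum $q+v$ contains $v$ or $v'$, so it is one of
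$$(q,v),\quad(v,q),\quad(q-\ell,v'),\quad(v',q-\ell).$$
Among those lying in $\mathcal P^2$, the first has strictly the largest frequency. By $(*)$ it is inactive, so $a_q=a_v$. The sum $q+v'$ gives $a_q=a_{v'}$ in the same way, a contradiction. ∎

**Proposition 3.2 (uniqueness and positive gap).** *Let $m\ge4$, let $\Delta$ be admissible, and let $z$ vanish nowhere. Then $|Uy|=|u|$ implies $y\in\mathbb Tz$. If $\beta>0$, then $\gamma>0$.*

**Proof.** Write $y_p=g_pz_p$. The spatial Fourier coefficients of $|Uy|^2-|u|^2$ are the sums in (1) with
$$X_{pq}=K_{p,-q}\,z_p\bar z_{-q}\,(g_p\bar g_{-q}-1).$$
By Fact 1.1, Lemma 3.1 applies with $a_p=g_p$ and $a'_q=1/\bar g_{-q}\in\mathbb C\cup\{\infty\}$. So $g$ is a unimodular constant.

If $Q(h)=0$, write $h_p=g_pz_p$. The coefficients of $2\theta_h=0$ are the sums in (1) with
$$X_{pq}=K_{p,-q}\,z_p\bar z_{-q}\,(g_p+\bar g_{-q}).$$
Taking $a_p=g_p$ and $a'_q=-\bar g_{-q}$ gives $h\in i\mathbb Rz$. ∎

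## 4. Calculation of the spectral gap

We now add to all diversities the same known phase plate, with independent uniformly distributed phases. Absorbing the plate and $t_0\omega$ into $z$ is a unitary change of coordinates. We may thus take $t_0=0$, and we assume
$$z_p=|z_p|\epsilon_p,\qquad \mu^{-1}\le\sqrt N|z_p|\le\mu,\qquad m,n\le R^2 .\tag{2}$$
Here the moduli are deterministic and the $\epsilon_p$ are independent and uniform on $\mathbb T$. The spacing $\Delta>0$ is arbitrary but fixed.

Fix $\tau\in(0,1]$. Positive constants $c,C$ depend only on $\mathrm{NA},\Delta,\mu$, and on the exponents $k,\alpha$ where these occur. We take $R$ sufficiently large in terms of these parameters and $\tau$. In sections 4.1–4.3 we assume $m\ge\tau R$ and put $L=R^{1/20}$.

### 4.1. Resonance estimates

The Dirichlet kernel $W(\sigma)=m^{-1}\sum_de^{it_d\sigma}$ satisfies $|W|\le1$ and
$$|W(\sigma)|\le\frac{\pi}{m\operatorname{dist}(\Delta\sigma,2\pi\mathbb Z)},\qquad |W(\sigma)|\le1-c\min(1,m|\sigma|)^2\quad\text{if }\Delta|\sigma|\le\pi.\tag{3}$$
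Put $f_\ell(p)=\omega_{p+\ell}-\omega_p$ and $\psi_s(p)=\omega_p+\omega_{s-p}$. Sums and counts below range over those $p$ for which both points belong to $\mathcal P$.

**Lemma 4.1 (counting resonances).** *For $a\in\mathbb R$, $\delta>0$ and $\ell\ne0$,*
$$\#\{p:|f_\ell(p)-a|\le\delta\}\le CN(\delta R/|\ell|+1/R).\tag{4}$$
*Moreover, with $\eta=C\tau^{-1}R^{-1/40}$, for all $a$, all $s$ and all $|\ell|>L$,*
$$\sum_p|W(a-f_\ell(p))|\le N\eta,\qquad\sum_p|W(a-\psi_s(p))|\le N\eta.\tag{5}$$

**Proof.** On the real disc of radius $R+1$, the eigenvalues of the Hessian of $\omega$ lie in $[-C/R^2,-c/R^2]$. On the convex set $\{|p|,|p+\ell|\le R+1\}$ it follows that
$$|\nabla f_\ell|\le C|\ell|/R^2,\qquad \ell\cdot\nabla f_\ell\le-c|\ell|^2/R^2.$$
The unit squares centered at the points counted in (4) lie in the subset where $|f_\ell-a|\le\delta+C|\ell|/R^2$. Each line parallel to $\ell$ meets this subset in length at most $C(\delta R^2/|\ell|+1)$. Comparing areas proves (4).

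On each horizontal line, $\psi_s''\le-c/R^2$. There the set $\{|\psi_s-a|\le\delta\}$ consists of at most two intervals of length at most $CR\sqrt\delta$. So it contains at most $CN(\sqrt\delta+1/R)$ lattice points in total.

Take $\delta=\sqrt L/R$. In each sum in (5), these counts show that at most $CN/\sqrt L$ arguments are within $\delta$ of $(2\pi/\Delta)\mathbb Z$. By (3), every other term is at most $C/(m\delta)\le C/(\tau\sqrt L)$. ∎

### 4.2. Linearized intensities

Put $\tilde K_{pq}=K_{pq}$ if $|p-q|>L$, and $\tilde K_{pq}=0$ otherwise. Deleting the spatial frequencies of modulus at most $L$ from $\theta_h$ leaves $\Re F$, where
$$F=\sum_{p,q}\tilde K_{pq}\bar z_ph_q\bar\chi_p\chi_q.$$
By Parseval's identity,
$$2\operatorname{Av}\theta_h^2\ge\operatorname{Av}|F|^2+\Re\operatorname{Av}F^2=\langle h,Dh\rangle+\langle h,Gh\rangle+\Re(h^THh).\tag{6}$$
Here $D$ is the deterministic diagonal matrix with entries $D_q=\sum_p\tilde K_{pq}^2|z_p|^2\in[c,1]$. The matrix $G$ has zero diagonal, and
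$$G_{q'q}=\sum_{q-p=q'-p'}\tilde K_{pq}\tilde K_{p'q'}\bar z_pz_{p'}\,W(\omega_q-\omega_p-\omega_{q'}+\omega_{p'})\quad(q\neq q'),$$
$$H_{qq'}=\sum_{p+p'=q+q'}\tilde K_{pq}\tilde K_{p'q'}\bar z_p\bar z_{p'}\,W(\omega_q+\omega_{q'}-\omega_p-\omega_{p'}),$$
with sums over $p,p'$. Splitting according to $\ell=q-p'$ gives $H=\sum_\ell H_\ell$, where
$$(H_\ell)_{qq'}=\tilde K_{q'+\ell,q}\tilde K_{q-\ell,q'}\,\bar z_{q'+\ell}\bar z_{q-\ell}\,W\big(f_\ell(q-\ell)-f_\ell(q')\big).$$
Entries involving a point outside $\mathcal P$ are zero. Note that $H_\ell^T=H_{-\ell}$. Define
$$H_{\rm far}=\sum_{|\ell|>L}H_\ell,\qquad\hat H_\ell=D^{-1/2}H_\ell D^{-1/2}.$$

**Lemma 4.2 (long shifts).** *We have $\mathbb E\|G\|+\mathbb E\|H_{\rm far}\|\le C\sqrt\eta\,\log N$.*

**Proof.** We use the iterated noncommutative Khintchine inequality. If $Y_{qq'}=\sum_{p\ne p'}c_{qq'pp'}\epsilon_p\epsilon_{p'}$, with either random factor possibly conjugated, then $\mathbb E\|Y\|$ is at most $C\log N$ times the largest norm of the four flattenings
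$$[qpp'\,|\,q'],\qquad[q\,|\,pp'q'],\qquad[qp\,|\,p'q'],\qquad[qp'\,|\,pq']$$
of the coefficient tensor. The bar separates row indices from column indices. This is [13, Theorem 2.4], applied to real and imaginary parts after decoupling [14, Theorem 3.1.1].

For both matrices, the four indices of a nonzero coefficient form a parallelogram, and the coefficient is at most $C|W|/N$ in modulus. Three indices determine the fourth, so the first two flattenings have orthogonal columns or rows. By the second bound in (5), their squared norms are at most $CN^{-2}\cdot N\cdot N\eta=C\eta$.

The other two flattenings are block diagonal, with blocks labelled by the sum or the difference of the two row indices. Every difference that occurs has modulus greater than $L$. For $q-p$ this follows from the definition of $\tilde K$, and for $q-p'$ from that of $H_{\rm far}$. By (5), all absolute row and column sums are at most $C\eta$, and hence so are the norms.

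There remain the terms with $p=p'$ in $H_{\rm far}$. They have the form $\sum_p\bar\epsilon_p^{\,2}M_p$ with $\|M_p\|\le C/N$, because $M_p$ is supported on $q+q'=2p$. The linear case of the same inequality bounds their expected norm by $C(\log N\sum_p\|M_p\|^2)^{1/2}\le C(\log N/N)^{1/2}$. ∎

The short shifts are not negligible. They account for the dependence on the depth.

**Lemma 4.3 (short shifts).** *For $0<|\ell|\le L$ we have $\|\hat H_\ell\|\le1-c\tau^2$. With probability at least $1-CR^{-4/5}$, all distinct $\ell,\ell'$ of modulus at most $L$, including zero, satisfy*
$$\|\hat H_\ell^*\hat H_{\ell'}\|\le R^{-1/2},\qquad \|\hat H_\ell\hat H_{\ell'}^*\|\le R^{-1/2}.\tag{7}$$

**Proof.** Fix $0<|\ell|\le L$. Let $w_{qq'}=|W(f_\ell(q-\ell)-f_\ell(q'))|$, taken to be zero where undefined. The argument of $W$ has modulus at most $CL/R\le\pi/\Delta$. By (4), for a small $c_0>0$ and fixed $q$, it has modulus below $c_0/R$ for at most $N/4$ values of $q'$. By (3), at least $N/2$ points $p=q'+\ell\in\mathcal P$ therefore satisfy both $|p-q|>L$ and $w_{qq'}\le1-c\tau^2$. Each of them contributes at least $c/N$ to $D_q$. Hence
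$$\sum_{q'}\tilde K_{q'+\ell,q}^2|z_{q'+\ell}|^2w_{qq'}\le(1-c\tau^2)D_q,$$
and, symmetrically,
$$\sum_q\tilde K_{q-\ell,q'}^2|z_{q-\ell}|^2w_{qq'}\le(1-c\tau^2)D_{q'}.$$
The Cauchy–Schwarz inequality gives $|h^TH_\ell h'|\le(1-c\tau^2)\|D^{1/2}h\|\|D^{1/2}h'\|$, which is the first claim.

The $(a,a')$ entry of $\hat H_\ell^*\hat H_{\ell'}$ has the form
$$z_{a+\ell}\bar z_{a'+\ell'}\sum_qc_q\,z_{q-\ell}\bar z_{q-\ell'}$$
with deterministic $|c_q|\le C$. For $\ell\ne\ell'$ the summands are orthogonal random variables. So each entry has second moment at most $CN^{-3}$, and $\mathbb E\|\hat H_\ell^*\hat H_{\ell'}\|_F^2\le C/N$. Markov's inequality and a union bound over at most $CL^4$ pairs give the first bound in (7). The second follows from $\hat H_\ell^T=\hat H_{-\ell}$. ∎

**Proposition 4.4 (linearized intensities).** *With probability at least $1-R^{-1/90}$,*
$$\operatorname{Av}\theta_h^2\ge c\tau^2\|h\|^2\qquad\text{whenever }\Re\langle iz,h\rangle=0 .$$

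**Proof.** We use the Cotlar–Stein lemma [15, Chapter VII] in the following form. If $J$ operators satisfy $\|X_j\|\le a$ and $\|X_j^*X_k\|,\|X_jX_k^*\|\le\delta^2$ for $j\ne k$, then $\|\sum X_j\|\le a+J\delta$.

Define the real-linear symmetric operators
$$S_0y=\overline{\hat H_0y},\qquad S_1y=\sum_{0<|\ell|\le L}\overline{\hat H_\ell y}.$$
On the event (7),
$$\|S_1\|\le1-c\tau^2+CL^2R^{-1/4},\qquad\|S_0S_1\|\le CL^2R^{-1/2}.\tag{8}$$
Both error terms tend to zero as $R\to\infty$. With $y=D^{1/2}h$,
$$\Re\langle y,(I+S_0)y\rangle=\tfrac12\sum_{p,q}\tilde K_{pq}^2|\bar z_ph_q+z_q\bar h_p|^2.$$
Without the weights $\tilde K_{pq}^2$, the sum equals $2\|h\|^2+2\Re(\langle z,h\rangle^2)$. The pairs with $|p-q|\le L$ contribute at most $CL^2\|h\|^2/N$ to it. By Fact 1.1, the form is thus at least $c_1\|y\|^2$ on the real hyperplane where $\langle z,h\rangle$ is real, for a constant $c_1\in(0,1)$. Consequently $S_0$ has at most one eigenvalue below $-1+c_1$, counted with multiplicity.

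Let $S_-=\Pi S_0$, where $\Pi$ is the spectral projector of $S_0$ for $[-1+c_1,0]$. Then $\|S_-\|\le1-c_1$ and $\|S_-S_1\|\le\|S_0S_1\|$. By (8) and the Cotlar–Stein lemma, $\|S_-+S_1\|\le1-c\tau^2$ for large $R$. The quadratic form of $S_0$ dominates that of $S_-$ on a real hyperplane. For $y$ in this hyperplane, (6) gives
$$2\operatorname{Av}\theta_h^2\ge\big(c\tau^2-\|G\|-\|H_{\rm far}\|\big)\|h\|^2 .$$
By Lemma 4.2 and Markov's inequality, the bracket is at least $c\tau^2/2$ outside an event of probability $C\tau^{-5/2}R^{-1/80}\log R$. The min–max principle then bounds the second smallest eigenvalue of the nonnegative form $\operatorname{Av}\theta_h^2$ from below. Since $iz$ lies in its kernel, the claim follows. ∎

### 4.3. Weighted moments

To pass to $Q$ without a loss depending on $R$, we must show that no field $Uh$ concentrates on the bright pixels. This requires a Khintchine inequality with no logarithm. The proof adapts Buchholz's estimate for pairings [16] and Pisier's comparison of a power with its off-diagonal part [17].

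**Lemma 4.5 (unbalanced Gaussian series).** *Let $X=\sum_jg_jM_j$, where the $g_j$ are independent standard real or complex Gaussians and the matrices $M_j$ have $N$ columns. Put $\sigma_1^2=\|\sum M_j^*M_j\|$ and $\sigma_2^2=\|\sum M_jM_j^*\|$. For every integer $r\ge1$,*
$$\mathbb E\|X\|\le C_r\big(\sigma_1+N^{1/(2r)}\sigma_2\big).$$

**Proof.** The complex case is the real case with coefficients $M_j/\sqrt2$ and $iM_j/\sqrt2$. By scaling, assume $\sigma_1\le1$ and $\sigma_2\le N^{-1/(2r)}$. For independent copies $X_1,\dots,X_{2r}$ of $X$, put $Z=X_1^*X_2\cdots X_{2r-1}^*X_{2r}$. Integrating one factor at a time gives
$$\mathbb E\|Z\|_F^2\le N(\sigma_1\sigma_2)^{2r}\le1.$$

Realize $g$ as $(2r)^{-1/2}\sum_ag^{(a)}$, where $g^{(a)}$ is the Gaussian vector of $X_a$. The vectors $g^{(a)}-g/\sqrt{2r}$ are jointly independent of $g$, and distinct ones have cross-covariance $-I/(2r)$. Wick's formula yields
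$$(2r)^r\,\mathbb E[Z\mid g]=\sum_\pi(-1)^{|\pi|}Z_\pi .$$
Here $\pi$ runs over the sets of disjoint pairs of positions in the word $(X^*X)^r$. The matrix $Z_\pi$ is obtained by replacing $X$ by $M_j$ in both positions of each pair and summing over $j$, separately for each pair.

Give each pair its own auxiliary tensor factor. Then $Z_\pi$ is a product of $2r$ operators. Up to tensoring with identities, each paired position is a block row or block column of the $M_j$ or of the $M_j^*$, of norm at most $\max(\sigma_1,\sigma_2)\le1$. Each unpaired position has norm $\|X\|$. Thus $\|Z_\pi\|\le\|X\|^{2r-2|\pi|}$. Since $Z_\emptyset=(X^*X)^r$,
$$\mathbb E\|X\|^{2r}\le C_r\big(1+\mathbb E\|X\|^{2r-2}\big).$$
By Hölder's inequality, $\mathbb E\|X\|^{2r}$ is bounded in terms of $r$ alone. ∎

**Proposition 4.6 (weighted moments).** *Let $k\ge1$ be an integer. With probability at least $1-1/R$,*
$$\operatorname{Av}\big(|u|^{2k}|Uh|^2\big)\le C\|h\|^2\qquad\text{for all }h.$$

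**Proof.** Let $Vh=\sum_qh_q\chi_q$, a scalar isometry. Identify functions with multiplication operators. Then
$$[y]=\|(Vy)^kV\|^{1/k}=\sup_{\|h\|=1}\big(\operatorname{Av}|Vy|^{2k}|Vh|^2\big)^{1/(2k)}$$
is a seminorm. Splitting $u$ and $Uh$ into their six components reduces the claim to $[(a_p\epsilon_p)_p]\le C$ for six deterministic real vectors $a$ with $|a_p|\le\mu/\sqrt N$.

By (5), the Gram matrix of the functions $\chi_p\chi_q$ has absolute row sums at most $N\eta$. Hence
$$\Big\|\sum_p\chi_pVV^*\bar\chi_p\Big\|\le N\eta,\qquad\|(Vy)(Vh)\|^2\le N\eta\|y\|^2\|h\|^2.\tag{9}$$

Let $g^{(1)},\dots,g^{(k)}$ be independent standard complex Gaussian vectors. Put $w_j=Vg^{(j)}/\sqrt N$, $Y_0=V$ and $Y_j=w_jY_{j-1}$. Conditionally on the earlier vectors, apply Lemma 4.5 to $Y_j$ with $M_p=\chi_pY_{j-1}/\sqrt N$ and $r=100$. We have $\sigma_1=\|Y_{j-1}\|$, and (9) gives $\sigma_2\le\sqrt\eta\max|w_1\cdots w_{j-1}|$. There are at most $R^6$ pixels, so $\mathbb E\max|w_j|\le C\sqrt{\log R}$. Therefore
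$$\mathbb E\|Y_j\|\le C\,\mathbb E\|Y_{j-1}\|+C\tau^{-1/2}R^{1/100-1/80}(\log R)^{k/2},$$
and $\mathbb E\|Y_k\|\le C$ for large $R$.

Put $g=k^{-1/2}\sum_jg^{(j)}$ and $w=Vg/\sqrt N$. The family $(g^{(j)}-g/\sqrt k)_j$ is independent of $g$, and its law is invariant under a common phase rotation. So $\mathbb E[w_1\cdots w_k\mid g]=k^{-k/2}w^k$. Jensen's inequality gives $\mathbb E[g/\sqrt N]\le C$. Convexity in $a$, followed by Jensen's inequality in the moduli $|g_p|$, gives $\mathbb E[(a_p\epsilon_p)_p]\le C$.

Finally, let $y=(a_p\zeta_p)_p$ with $\zeta\in\mathbb C^{\mathcal P}$. Then $\max|Vy|\le\mu\|\zeta\|$, so (9) gives $[y]\le\mu\eta^{1/(2k)}\|\zeta\|$. By Talagrand's inequality [18, Theorem 2.1.13], a convex $\Lambda$-Lipschitz function of independent variables in the unit disc exceeds its mean by $1$ with probability at most $Ce^{-c/\Lambda^2}$. Taking $\Lambda=\mu\eta^{1/(2k)}$ proves the claim. ∎

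### 4.4. Two-sided bounds

**Proposition 4.7 (size of the gap).** *Assume (2), and fix $\alpha>0$. With probability at least $1-2R^{-1/90}$, the following hold.*

1. *$\beta\ge(mn^2N)^{-1}$.*
2. *If $m\ge\tau R$, then $\gamma\ge c\tau^{2+\alpha}$.*
3. *The stack, and every selection of its planes, has $\gamma\le C(m^2/R^2+1/R)$.*

**Proof.** (1) Choose $p$ with $|z_p|\ge N^{-1/2}$ and condition on all other phases. At each pixel, $E_p\cdot u$ is uniform on a circle of radius $|z_p|$. Hence $\mathbb P(|u|\le s)\le s\sqrt N$ there. By a union bound, the claim fails with probability at most $N^{-1/2}$.

(2) Choose an integer $k\ge2/\alpha$. Hölder's inequality and $|\theta_h|\le|u||Uh|$ give
$$(\operatorname{Av}\theta_h^2)^{k+1}\le Q(h)^k\operatorname{Av}\big(|u|^{2k+2}|Uh|^2\big).$$
Propositions 4.4 and 4.6 yield $\gamma\ge c\tau^{2+2/k}\ge c\tau^{2+\alpha}$.

(3) Let $\ell=(1,0)$, extend $z$ by zero, and put $h_q=i(z_{q-\ell}+z_{q+\ell})$ for $q\in\mathcal P$. For neighboring points of $\mathcal P$,
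$$|E_{p+\ell}e^{it_d\omega_{p+\ell}}-E_pe^{it_d\omega_p}|\le Cm/R.$$
The points with a neighbor outside $\mathcal P$ carry energy at most $C/R$. By Parseval's identity, on each plane
$$Uh=2i\cos(2\pi x_1/n)\,u+v,\qquad\|v\|^2\le C(m^2/R^2+1/R).$$
The first term does not contribute to $\theta_h$, so $Q(h)\le C(m^2/R^2+1/R)$.

The sums $\sum_q\bar z_{q-\ell}z_{q+\ell}$ and $\sum_q\bar z_qz_{q\pm\ell}$ have second moments at most $C/N$. With probability at least $1-C/N$ we therefore have $\|h\|^2-|\langle z,h\rangle|^2\ge1$. Removing the component of $h$ along $iz$ leaves $Q(h)$ unchanged, so $\gamma\le Q(h)$. ∎

## 5. Convergence analysis

### 5.1. Contraction modulo piston

The next result extends the linearization argument of [7] to vectorial and inconsistent data. It is valid for arbitrary phase diversities.

**Proposition 5.1 (contraction and subregularity).** *Suppose that $\beta,\gamma>0$. For $\varepsilon\in(0,\gamma/2]$, put*
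$$\lambda=1-\gamma+\varepsilon,\qquad\rho=\frac{\varepsilon\beta}{12\sqrt N},\qquad\mathcal U=\{y:d_{\mathbb T}(y,z)\le\rho\}.$$
*If $\nu\le\gamma\rho/2$, the following hold.*

1. *$T$ is single-valued on $\mathcal U$, and $T(\mathcal U)\subset\mathcal U$. Its fixed points in $\mathcal U$ form one circle $\mathbb T\hat z$, with $d_{\mathbb T}(\hat z,z)\le2\nu/\gamma$.*
2. *$\mathrm{Id}-T$ is metrically subregular on $\mathcal U$ with modulus $\gamma-\varepsilon$.*
3. *For each $y_0\in\mathcal U$ there is $y_\infty\in\mathbb T\hat z$ with $\|T^jy_0-y_\infty\|\le(4/\gamma)\lambda^jd_{\mathbb T}(y_0,\hat z)$ for all $j$.*
4. *If $\nu=0$, no neighborhood of $z$ admits a modulus greater than $\gamma$, or a contraction factor for $\operatorname{dist}(\cdot,\operatorname{Fix}T)$ smaller than $1-\gamma$.*

**Proof.** Let $\|y-z\|\le3\rho$ and $v=Uy$. Then $|v-u|\le\beta/2$ at every pixel. So $T$ is smooth near $y$, with the symmetric real derivative
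$$T'(y)=U^*\frac b{|v|}\Pi_vU,$$
where $\Pi_v$ is the pixelwise orthogonal projector of $\mathbb R^{12}$ onto $v^\perp$. The operator $J=U^*\Pi_uU$ has quadratic form $\|h\|^2-Q(h)$. It fixes $iz$ and has norm $1-\gamma$ on the orthogonal complement of $iz$. At each pixel,
$$\Big\|\frac b{|v|}\Pi_v-\Pi_u\Big\|\le\frac{|b-|v||}{|v|}+\frac{|v-u|}{|u|}\le\frac{2|b-|u||+3|v-u|}{\beta}.$$
Since $\operatorname{Av}(|f||Uh|^2)\le\sqrt N\|f\|\|h\|^2$ for every function $f$, we obtain
$$\|T'(y)-J\|\le\sqrt N(2\nu+9\rho)/\beta\le\tfrac56\varepsilon .$$

Now let $y,y'\in\mathcal U$ with $\langle y,y'\rangle\ge0$. As $T$ commutes with $\mathbb T$, we may assume $\|y-z\|\le\rho$. The vector $h=y'-y$ satisfies $\|h\|=d_{\mathbb T}(y,y')\le2\rho$ and $\Re\langle iy,h\rangle=0$. Its component along $iz$ is therefore at most $\rho\|h\|\le\varepsilon\|h\|/12$. Integrating $T'$ along the segment gives
$$\|Ty'-Ty\|\le\lambda\|y'-y\|.\tag{10}$$

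Since $\|Tz-z\|\le\nu\le(1-\lambda)\rho$, the set $\mathcal U$ is invariant, and $T$ is a contraction of the compact space $\mathcal U/\mathbb T$. Its unique fixed class $\mathbb T\hat z$ satisfies $d_{\mathbb T}(\hat z,z)\le\nu/(1-\lambda)\le2\nu/\gamma$. We have $T\hat z=\zeta\hat z$ for some $\zeta\in\mathbb T$, and $\langle\hat z,T\hat z\rangle=\operatorname{Av}(b|U\hat z|)\ge0$ forces $\zeta=1$. This proves (1).

Apply (10) with $y'$ the point of $\mathbb T\hat z$ nearest to $y$. This gives
$$(1-\lambda)\,d_{\mathbb T}(y,\hat z)\le\|y-Ty\|\le2\,d_{\mathbb T}(y,\hat z),\qquad d_{\mathbb T}(Ty,\hat z)\le\lambda\, d_{\mathbb T}(y,\hat z).$$
Claim (2) follows, and (3) follows by summing a geometric series.

For (4), let $h$ attain the minimum defining $\gamma$, so that $Jh=(1-\gamma)h$. As $s\downarrow0$, the point $y=z+sh$ is at distance $s$ from $\operatorname{Fix}T$, and $Ty=z+(1-\gamma)sh+o(s)$. ∎

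### 5.2. Convergence statements

**Theorem 5.2 (linear convergence for every nonvanishing pupil).** *Let $z$ vanish nowhere on $\mathcal P$, let $m\ge4$, and let $\Delta$ be admissible. Suppose that $\beta>0$, which holds for all offsets $t_0$ outside a locally finite set. Then $\gamma>0$. For every $\varepsilon\in(0,\gamma/2]$ there is $\delta>0$ such that, for all data with $\nu\le\delta$:*

1. *The points of $A$ nearest to $B$ form one circle $\mathbb TU\hat z$, and $d_{\mathbb T}(\hat z,z)\le2\nu/\gamma$.*
2. *$\mathrm{Id}-T$ is metrically subregular with modulus $\gamma-\varepsilon$ on an invariant neighborhood of $\mathbb T\hat z$.*
3. *Every AP sequence starting at $a_0\in A$ with $\operatorname{dist}(a_0,B)\le\delta$ converges linearly, with rate $1-\gamma+\varepsilon$, to a point of $\mathbb TU\hat z$.*

**Proof.** Fact 2.1 and Proposition 3.2 give the assertions on $\beta$ and $\gamma$. Take $\rho$ and $\mathcal U$ from Proposition 5.1. The function $y\mapsto\||Uy|-|u|\|$ is continuous and coercive, and by Proposition 3.2 it vanishes only on $\mathbb Tz$. So its infimum $\delta_0$ outside $\mathcal U$ is positive. Put $\delta=\min(\delta_0/3,\gamma\rho/4)$.

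Since $\operatorname{dist}(Uy,B)=\||Uy|-b\|$, the inequality $\operatorname{dist}(Uy,B)\le\delta$ implies $y\in\mathcal U$. Points of $A$ nearest to $B$ exist, are fixed points of $P_AP_B$, and form a $\mathbb T$-invariant set. Their distance to $B$ is at most $\nu$, so they lie in $U(\mathcal U)$. All claims now follow from Proposition 5.1. ∎

**Theorem 5.3 (rate and depth of the stack).** *Fix $\mathrm{NA},\Delta,\mu$ and $\alpha>0$. There are $c,C>0$ such that, for every $\tau\in(0,1]$ and all sufficiently large $R$, the following hold under (2) with probability at least $1-R^{-1/100}$.*

1. *Let $m\ge\tau R$. Use either the whole stack or $\lceil C\tau^{-2-\alpha}\log N\rceil$ planes drawn from it independently and uniformly. For all data with $\nu\le R^{-10}$ and all $y_0$ with $d_{\mathbb T}(y_0,z)\le R^{-10}$, the AP sequence converges linearly with rate*
$$1-c\tau^{2+\alpha}.$$
*The limit is within $C\tau^{-2-\alpha}\nu$ of $\mathbb Tz$, and $\mathrm{Id}-T$ is metrically subregular near it with modulus $c\tau^{2+\alpha}$.*
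2. *For any $m\le R^2$, any selection of the planes and exact data, every modulus of subregularity near $z$ is at most $C(m^2/R^2+1/R)$. Every local contraction factor is at least $1-C(m^2/R^2+1/R)$.*

*In particular, for $m=\lceil\tau R\rceil$ and exact data, the supremum of the local moduli lies between $c\tau^{2+\alpha}$ and $C\tau^2$.*

**Proof.** Work on the event of Proposition 4.7. Claim (2) follows from Propositions 4.7(3) and 5.1(4).

For (1), the whole stack has gap at least $2\gamma_0$, where $\gamma_0=c\tau^{2+\alpha}$. Its form $Q$ is the average of the forms of the single planes, each lying between $0$ and $\|\cdot\|^2$. Restrict these forms to the orthogonal complement of $iz$, which has real dimension $2N-1$. By the matrix Chernoff inequality [19], the average of $M$ independently drawn forms has an eigenvalue below $\gamma_0$ with probability at most $2Ne^{-M\gamma_0/4}$. This is at most $1/N$ when $M\ge8\gamma_0^{-1}\log(2N)$.

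In both cases we thus have $\gamma\ge\gamma_0$ and $\beta\ge cR^{-8}$. Apply Proposition 5.1 with $\varepsilon=\gamma_0/2$. Then $\rho\ge c\gamma_0R^{-9}$, so both $\rho$ and $\gamma\rho/4$ exceed $R^{-10}$ for large $R$. This proves (1). ∎

**Remark 5.4 (comparison with [3]).** In terms of the modulus $\kappa=\gamma-\varepsilon$, our rate is $1-\kappa$. The bound of [3] is at best $\sqrt{1-\kappa^2/2}\approx1-\kappa^2/4$. The system simulated in [3] has $\mathrm{NA}=0.95$, $n=128$, $R\approx24.3$, seven equally spaced planes and a nonvanishing amplitude. Theorem 5.2 covers it for every phase aberration, provided that the spacing is admissible, no exact pixel value is zero and the noise is small enough.

**Remark 5.5 (meaning of the depth).** The geometric blur across the stack occupies a fraction of order $m\Delta\max|\nabla\omega|\asymp m/R$ of the image width. Under (2), the rate therefore stays away from $1$ precisely when this fraction stays away from $0$. With a fixed number of planes at fixed spacing, the modulus is $O(1/R)$.

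**Remark 5.6 (scope).** Both theorems are local and require small noise, whereas the conditional theorem of [3] has no explicit restriction on the noise. In Theorem 5.3, the rate and the noise amplification are independent of $R$. The admissible noise and initial error are only inverse polynomial in $R$, and their exponents have not been optimized. We do not know whether $\alpha=0$ is allowed, or whether a bounded number of well separated planes suffices.
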